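\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{The Critical Exponent of Exact Penalty Functions\\ for Free-Endpoint Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the exactness of the $L^p$ penalty on the state equation of an optimal control problem depends on $p$ when
the cost is not Lipschitz continuous in the state. For running costs that lie between $|u|^q$ and $K|u|^q$, up to
additive constants, there is a critical exponent $p_* = p_*(K, q) \in (1, q)$; in the quadratic case
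$p_* = 1 + \sqrt{1 - 1/K}$. If $p > p_*$, the penalty function is globally exact, even when the cost and the dynamics
are merely Borel measurable in the directly controlled components of the state. If $p \le p_*$, we find the sharp rate
at which the optimal value can fall when the state equation is violated.

A single problem with a smooth running cost, strictly convex in the control, shows that all these results are optimal.
It also separates the two standard notions of exactness: its penalty function is globally exact iff $p > p_*$, and
completely exact iff $p = q$.
\end{abstract}

\section{Introduction}

Exact penalty functions go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. In optimal control they make it
possible to drop the state equation $\dot{x} = f(x, u, t)$ and to minimise instead the functional
$$
  \Phi_{\lambda}(x, u) = \int_0^T \theta(x(t), u(t), t) \, dt + \zeta(x(T))
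  + \lambda \big\| \dot{x} - f(x, u, \cdot) \big\|_p,
$$
in which the state and the control are independent. The penalty function is globally exact if, for a finite $\lambda$,
this changes neither the optimal value nor the optimal solutions. It is completely exact if the local minimisers and
stationary points in a sublevel set are preserved as well.

This approach was developed by Demyanov, Giannessi and Karelin \cite{DGK}. Verifiable conditions for the exact
penalisation of terminal constraints were given by Gugat and Zuazua \cite{GZ}. For the state equation such conditions
are due to Dolgopolik and Fominyh \cite{DF}, whose results were extended to terminal and state constraints in
\cite{D2}; see \cite{Abbasov} for a recent contribution. The results of \cite{DF,D2,Abbasov} combine a descent
condition for the penalty term with the Lipschitz continuity of the cost functional. In \cite[Theorem~3]{DF}, with
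controls in $L^q$, this continuity comes from the growth condition
\begin{equation} \label{eq:DFgrowth}
  |\nabla_x \theta(x, u, t)| \le C_R |u|^q + \omega_R(t) \quad \text{for } |x| \le R, \qquad \omega_R \in L^1(0, T).
\end{equation}
It is shown in \cite[Appendix~B]{DF} that \eqref{eq:DFgrowth} is necessary for the cost to be Lipschitz continuous on
bounded subsets of $L^{\infty} \times L^q$. Under the assumptions of \cite{DF} the exponent $p$ plays no role: if the
control enters the dynamics linearly, every $p \in (1, q]$ gives a completely exact penalty function.

We ask what remains of this theorem without \eqref{eq:DFgrowth}. It turns out that the answer is decided by $p$.
Suppose that $\theta$ lies between $|u|^q$ and $K|u|^q$ up to additive constants, and impose no bound on its
dependence on the directly controlled components of the state. We find an explicit number $p_* \in (1, q)$ for which
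the following alternative holds.
\begin{itemize}
\item For $p = q$ the penalty function is completely exact (if $f$ is continuous in $x$).
\item For $p_* < p < q$ it is globally exact, but need not be completely exact on any sublevel set.
\item For $p \le p_*$ it need not be globally exact. The error in the optimal value is at worst exponentially small in
$\lambda^{p'}$ if $p = p_*$, and of the order of an explicit negative power of $\lambda$ if $p < p_*$.
\end{itemize}
The positive results cover, for instance, systems with dry friction and costs with discontinuous coefficients. The
negative ones hold for a problem that satisfies every assumption of \cite[Theorem~3]{DF} except \eqref{eq:DFgrowth}.

The number $p_*$ comes from regularity theory. Minimisers of integrals of this type satisfy reverse H\"{o}lder
inequalities, so their derivatives have higher integrability (Gehring \cite{Gehring}, Giaquinta and Giusti \cite{GG}).
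In one dimension the sharp exponent, denoted below by $s$, was found by D'Apuzzo and Sbordone \cite{DS} and Korenovskii
\cite{Korenovskii}; see Martio and Sbordone \cite{MS} for quasiminimisers. Cardaliaguet \cite{Card} and Cannarsa and
Cardaliaguet \cite{CC} used reverse H\"{o}lder inequalities for optimal trajectories to prove the H\"{o}lder continuity
of value functions with rough data. These results concern feasible trajectories, whereas exactness is a statement about
infeasible pairs. Such pairs satisfy no reverse H\"{o}lder inequality, and their velocities need not even belong to
$L^q$. We truncate them by means of Riesz's rising sun lemma and show that a pair whose cost is noticeably below the
optimal value obeys the sharp higher integrability estimate \emph{up to a certain level}, which is enough. The use of
Riesz's lemma for sharp exponents is taken from \cite{Korenovskii}. Lipschitz truncation below the natural exponent is
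an idea of Lewis \cite{Lewis} (see also \cite{IS} for related results, and \cite{Schiffer} for truncation as a source
of higher integrability). Our example develops the device, used in \cite{CC}, of lowering the running cost along a
power curve. Smooth problems with singular minimisers originate with Ball and Mizel \cite{BM}, and Ball and Knowles
\cite{BK} proposed to compute such minimisers by decoupling the state from its derivative. To our knowledge, neither
the critical exponent of the penalty term nor the rates given below have appeared before.

Section~\ref{sec:main} contains the assumptions and the main theorem. In Section~\ref{sec:appl} we derive its
consequences and treat complete exactness, and in Section~\ref{sec:sharp} we show that the results cannot be improved.
The main theorem is proved in Appendix~A, and the integrands used in Section~\ref{sec:sharp} are constructed in
Appendix~B.

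\section{Penalty Functions and the Critical Exponent}
\label{sec:main}

Let $1 < q < +\infty$ and $1 \le p \le q$, and let $p'$ and $q'$ be the conjugate exponents. We write the state as
$x = (y, z) \in \R^m \times \R^{d - m}$, where $1 \le m \le d$, and consider the problem
\begin{equation} \label{eq:P}
\begin{split}
  &\min \: \I(x, u) = \int_0^T \theta(x(t), u(t), t) \, dt + \zeta(x(T)) \\
  &\text{subject to } \dot{y}(t) = u(t), \quad \dot{z}(t) = h(x(t), u(t), t), \quad x(0) = x_0.
\end{split}
\end{equation}
Thus $y$ is the directly controlled part of the state, and $z$ is absent if $m = d$. More general control-affine systems
are reduced to this form in Corollary~\ref{cor:quadratic}. The functions $\theta$, $h$ and $\zeta$ are Borel measurable
and satisfy the following assumptions.
\begin{enumerate}
\item[(A1)] There exist $c_0, C_0 > 0$ such that
$$
  \theta(x, u, t) \ge c_0 |u|^q - C_0, \qquad \zeta(x) \ge - C_0, \qquad |h(x, u, t)| \le C_0 (1 + |x|)(1 + |u|).
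$$
\item[(A2)] For any $R > 0$ there exists $C_R > 0$ such that for all $x = (y, z)$ and $x' = (y, z')$ of norm at most
$R$, and all $u, u', t$, one has, with $\rho = 1 + |u| + |u'|$,
\begin{gather*}
  |\theta(x, u, t) - \theta(x', u', t)| \le C_R \big( \rho^q |z - z'| + \rho^{q - 1} |u - u'| \big), \\
  |h(x, u, t) - h(x', u', t)| \le C_R \big( \rho |z - z'| + |u - u'| \big), \qquad
  |\zeta(x) - \zeta(x')| \le C_R |z - z'|.
\end{gather*}
\item[(A3)] There exists $K > 1$ such that every point of $\R^d \times [0, T]$ has a neighbourhood on which, for some
norm $N$ on $\R^m$ and some constant $C$,
\begin{equation} \label{eq:ratio}
  N(u)^q - C \le \theta(x, u, t) \le K N(u)^q + C \quad \forall u \in \R^m.
\end{equation}
\end{enumerate}
The points $x$ and $x'$ in (A2) have the same component $y$. Hence no continuity in $y$ or $t$ is required. Convexity in
$u$ is not required either.

We keep the notation of \cite{DF}. Let $X = W^d_{1, p}(0, T) \times L^m_q(0, T)$, where
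$W^d_{1, p} = (W^{1, p})^d$ and $L_q^m = (L^q)^m$. Put $f = (u, h)$ and
$$
  A = \{ (x, u) \in X \mid x(0) = x_0 \}, \qquad \varphi(x, u) = \| \dot{x} - f(x, u, \cdot) \|_p, \qquad
  \Phi_{\lambda} = \I + \lambda \varphi.
$$
Denote by $\Omega = \{ (x, u) \in A \mid \varphi(x, u) = 0 \}$ the feasible set, by $\I^* = \inf_{\Omega} \I$ the optimal
value, and let $S_{\lambda}(c) = \{ (x, u) \in A \mid \Phi_{\lambda}(x, u) < c \}$. The functional $\I$ is finite on $X$
and bounded below. For any $u \in L_q^m$ and $w \in L_p^d$ the equation
\begin{equation} \label{eq:perturbed}
  \dot{x} = f(x, u, t) + w, \qquad x(0) = x_0,
\end{equation}
has a unique solution: $y$ is found by integration, and then $z$ by Carath\'{e}odory's theorem. By (A1) and Gronwall's
inequality, $\| x \|_{\infty}$ is bounded in terms of $\| u \|_1 + \| w \|_1$. In particular, $\I^*$ is finite and does
not depend on $p$.

A point $\xi^*$ of a set $S \subset X$ is called an \emph{inf-stationary} point of a function $g$ on $S$ if the lower
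limit of $(g(\xi) - g(\xi^*)) / \| \xi - \xi^* \|$, as $\xi \to \xi^*$ in $S$, is nonnegative.

\begin{definition}[see \cite{DF}]
The penalty function is \emph{globally exact} if for all large $\lambda$ the problem of minimising $\Phi_{\lambda}$ on
$A$ has the same optimal value and the same globally optimal solutions as problem \eqref{eq:P}. It is \emph{completely
exact} on $S_{\lambda}(c)$ if, in addition, the local minimisers and the inf-stationary points of $\Phi_{\lambda}$ on
$A$ that lie in $S_{\lambda}(c)$ coincide with the respective points of $\I$ on $\Omega$ that lie in $S_{\lambda}(c)$.
\end{definition}

Let us measure what can be gained by violating the state equation:
$$
  D_p(\eps) = \I^* - \inf \{ \I(x, u) \mid (x, u) \in A, \ \varphi(x, u) \le \eps \}, \qquad \eps \ge 0.
$$
This function is nonnegative and bounded, $D_p(0) = 0$, and
\begin{equation} \label{eq:gap}
  \I^* - \inf_A \Phi_{\lambda} = \sup_{\eps \ge 0} \big( D_p(\eps) - \lambda \eps \big).
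\end{equation}
If the left-hand side vanishes for one $\lambda$, then for every larger $\lambda$ all minimisers of $\Phi_{\lambda}$ are
feasible. Hence the penalty function is globally exact iff $D_p(\eps) = O(\eps)$ as $\eps \to 0$. This is the familiar
equivalence of exactness and calmness \cite{Burke}.

Let $s \in (q, +\infty)$ be the root of the equation
\begin{equation} \label{eq:s}
  \frac{s}{s - q} \Big( 1 - \frac{1}{s} \Big)^q = K.
\end{equation}
It exists and is unique, since the left-hand side decreases strictly from $+\infty$ to $1$. Define
$$
  p_* = \frac{s}{s - q + 1}, \qquad \gamma = \frac{p (s - q)}{s - p}.
$$
We call $p_*$ the \emph{critical exponent}. It increases from $1$ to $q$ as $K$ increases from $1$ to $+\infty$, and
$p_* = 1 + \sqrt{1 - 1/K}$ for $q = 2$. Note that $\gamma < 1$ iff $p < p_*$. Finally, for $0 < \eps \le 1$ put
$$
  \omega_p(\eps) = \begin{cases}
    \eps, & \text{if } p > p_*, \\
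    \eps \big( 1 + \log(1 / \eps) \big)^{1 / p'}, & \text{if } p = p_*, \\
    \eps^{\gamma}, & \text{if } p < p_*.
  \end{cases}
$$

\begin{theorem} \label{thm:main}
Let assumptions (A1)--(A3) be valid and $1 \le p \le q$. Then there exists $C > 0$ such that
$$
  D_p(\eps) \le C \omega_p(\eps) \quad \forall \eps \in (0, 1].
$$
In particular, the penalty function $\Phi_{\lambda}$ is globally exact if $p > p_*$.
\end{theorem}

The proof is given in Appendix~A. The value of $p_*$ has a simple explanation. Equation \eqref{eq:s} says that the
control $\bar{u}(t) = t^{-1/s}$, priced at the lower rate $|u|^q$, costs on each interval $(0, t)$ exactly as much as
its mean value priced at the higher rate $K|u|^q$. Reducing $\bar{u}$ by $w$ saves about $q \int \bar{u}^{q - 1} w$, and
$\bar{u}^{q - 1} \in L^{p'}$ iff $p > p_*$.

\begin{remark}
The proof uses (A3) only for $x$ in a ball determined by (A1), $x_0$, $T$ and $\I^*$. Therefore, if (A1) and (A2) hold
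and $\theta \le C_R (1 + |u|^q)$ for $|x| \le R$, then the penalty function is globally exact for all $p$ in some
interval $(p_0, q]$ with $p_0 < q$.
\end{remark}

\begin{remark}
Regularity in $z$ cannot be dispensed with. If $\dot{z} = 0$, $z(0) = 0$, $\theta = |u|^q$ and
$\zeta = - \min\{ |z|^{1/2}, 1 \}$, then $D_p(\eps) \ge C^{-1} \sqrt{\eps}$ for all $p$ and all small $\eps$.
\end{remark}

\section{Exact Penalty Functions for Problems with Rough Data}
\label{sec:appl}

We first describe the error of the penalty method when $p$ is too small.

\begin{corollary} \label{cor:rates}
Let (A1)--(A3) be valid. Then there exists $C > 0$ such that for all large $\lambda$
$$
  0 \le \I^* - \inf_A \Phi_{\lambda} \le \begin{cases}
    C \exp(- \lambda^{p'} / C), & \text{if } p = p_*, \\
    C \lambda^{- \gamma / (1 - \gamma)}, & \text{if } p < p_*.
  \end{cases}
$$
Moreover, for $p < p_*$ the penalty function $\I + \lambda \varphi^{\gamma}$ is globally exact.
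\end{corollary}

\begin{proof}
Since $D_p$ is bounded, for large $\lambda$ only those $\eps \le 1$ for which $C \omega_p(\eps) > \lambda \eps$
contribute to \eqref{eq:gap}. They satisfy $\eps \le \exp(1 - (\lambda / C)^{p'})$ in the first case and
$\eps \le (C / \lambda)^{1 / (1 - \gamma)}$ in the second. Substituting these bounds into $C \omega_p(\eps)$ gives the
estimates. The last statement holds because $D_p(\eps) \le C \eps^{\gamma}$ for all $\eps \ge 0$.
\end{proof}

Next, consider a control-affine system with a cost that is quadratic in the control:
\begin{equation} \label{eq:affine}
  \dot{y} = a(x, t) + B(x, t) u, \quad \dot{z} = b(x, t) + G(x, t) u, \quad
  \theta = \langle W(x, t) u, u \rangle + \ell(x, t).
\end{equation}
Here $B$ is an invertible $m \times m$ matrix and $W$ is symmetric. The penalty term is again the $L^p$ norm of the
residual of the state equation, and $q = 2$.

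\begin{corollary} \label{cor:quadratic}
Suppose that the coefficients in \eqref{eq:affine} and the function $\zeta$ are Borel measurable, bounded on bounded
sets, and Lipschitz continuous in $z$ on bounded sets, uniformly in $y$ and $t$. Let $a$, $B$, $B^{-1}$ and $G$ be
bounded, $|b| \le C(1 + |x|)$, and let $\ell$ and $\zeta$ be bounded below. If the eigenvalues of
$Q = (B^{-1})^T W B^{-1}$ lie in $[\kappa_1, \kappa_2]$, $\kappa_1 > 0$, then the penalty function is globally exact for
$$
  1 + \sqrt{1 - \kappa_1 / \kappa_2} < p \le 2.
$$
If, in addition, $Q$ is continuous, then it is globally exact for every $p \in (1, 2]$.
\end{corollary}

\begin{proof}
The substitution $v = a + B u$ maps $A$ onto itself bijectively and preserves both the cost and the residual. It leads to
problem \eqref{eq:P} with $h = b + G B^{-1}(v - a)$ and $\theta = \langle Q (v - a), v - a \rangle + \ell$, for which
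(A1) and (A2) hold. Assumption (A3) holds for every $K > \kappa_2 / \kappa_1$, with $N$ a multiple of the Euclidean norm.
If $Q$ is continuous, it holds for every $K > 1$, with $N(v)^2$ a multiple of $\langle Q v, v \rangle$ frozen at the
given point. It remains to apply Theorem~\ref{thm:main}.
\end{proof}

For example, for the pendulum with dry friction $\dot{z} = y$, $\dot{y} = - \sin z - \operatorname{sign} y + u$, and the
running cost $u^2 + \ell(y, t)$ with an arbitrary bounded Borel function $\ell$, every $p \in (1, 2]$ gives a globally
exact penalty function. Here neither the cost functional nor the penalty term is continuous in general.

Let us turn to complete exactness. For $p = q$ the residual of the equation $\dot{y} = u$ can be absorbed into the
control without moving $y$, which makes the argument short.

\begin{theorem} \label{thm:complete}
Let (A1)--(A3) be valid, $h$ be continuous in $x$, and $p = q$. Then for any $c > \I^*$ there exists $\lambda^* \ge 0$
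such that $\Phi_{\lambda}$ is completely exact on $S_{\lambda}(c)$ for all $\lambda \ge \lambda^*$.
\end{theorem}

\begin{proof}
Global exactness follows from Theorem~\ref{thm:main}. By (A1), (A2) and the dominated convergence theorem, $\varphi$ is
continuous. Hence the set $\mathcal{B} = \{ (x, u) \in A \mid \| u \|_q < r, \ \varphi(x, u) < 1 \}$ is open in $A$. By
(A1) we can fix $r$ so that $S_{\lambda}(c) \subset \mathcal{B}$ for all large $\lambda$.

Let $\xi = (x, u) \in \mathcal{B}$ have the residual $w = (w_1, w_2) = \dot{x} - f(x, u, \cdot)$. For $0 < \tau \le 1$
let $\xi_{\tau} = (x_{\tau}, u_{\tau})$, where $u_{\tau} = u + \tau w_1$ and $x_{\tau}$ solves \eqref{eq:perturbed} with
the control $u_{\tau}$ and the residual $(1 - \tau) w$. Then $y_{\tau} = y$,
$\varphi(\xi_{\tau}) = (1 - \tau) \varphi(\xi)$, and by (A2)
$$
  |\dot{z}_{\tau} - \dot{z}| \le C (1 + |u| + |w|) |z_{\tau} - z| + C \tau |w|.
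$$
Gronwall's inequality gives $\| z_{\tau} - z \|_{\infty} \le C \tau \varphi(\xi)$. Using (A2) again and H\"{o}lder's
inequality, we find $L > 0$, independent of $\xi$ and $\tau$, such that
\begin{equation} \label{eq:retraction}
  \| \xi_{\tau} - \xi \| \le L \tau \varphi(\xi), \qquad |\I(\xi_{\tau}) - \I(\xi)| \le L \tau \varphi(\xi).
\end{equation}
Let $\lambda \ge 2L$. If $\xi$ is infeasible, then
$\Phi_{\lambda}(\xi_{\tau}) - \Phi_{\lambda}(\xi) \le - L \tau \varphi(\xi) \le - \| \xi_{\tau} - \xi \|$, so $\xi$ is
not inf-stationary. Thus the local minimisers and inf-stationary points of $\Phi_{\lambda}$ in $S_{\lambda}(c)$ are
feasible, and therefore have the same property for $\I$ on $\Omega$.

Conversely, let $\xi^* \in \Omega \cap S_{\lambda}(c)$ and $\eta \in [0, 1]$ be such that
$\I(\xi) - \I(\xi^*) \ge - \eta \| \xi - \xi^* \|$ for all feasible $\xi$ near $\xi^*$. If $\xi \in A$ is near $\xi^*$,
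then $\xi_1$ is feasible and near $\xi^*$, and \eqref{eq:retraction} yields
$$
  \Phi_{\lambda}(\xi) - \Phi_{\lambda}(\xi^*) \ge (\lambda - L - \eta L) \varphi(\xi) - \eta \| \xi - \xi^* \|
  \ge - \eta \| \xi - \xi^* \|.
$$
The case $\eta = 0$ covers local minimisers, and letting $\eta \to 0$ covers inf-stationary points.
\end{proof}

\section{Sharpness of the Critical Exponent}
\label{sec:sharp}

One might expect the thresholds in Theorems~\ref{thm:main} and \ref{thm:complete} to be an artefact of the very weak
regularity assumptions. In fact they are attained by one smooth problem, for all $p$ simultaneously.

\begin{theorem} \label{thm:sharp}
For any $q > 1$ and $K > 1$ there exists a problem \eqref{eq:P} with $d = m = 2$, $T = 1$ and $x_0 = 0$ that satisfies
(A1)--(A3) and has the following properties:
\begin{enumerate}
\item the functions $\zeta$ and $\theta - K |u_1|^q - |u_2|^q$ are infinitely differentiable, $\theta$ is strictly
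convex in $u$, and a globally optimal solution exists;
\item for every $p \in [1, q]$ one has $D_p(\eps) \ge C^{-1} \omega_p(\eps)$ for some $C > 0$ and all small $\eps > 0$;
in particular, the penalty function is not globally exact if $p \le p_*$;
\item for every $p \in [1, q)$, $\lambda \ge 0$ and $c > \I^*$ the set $S_{\lambda}(c)$ contains a locally optimal
solution of \eqref{eq:P} that is not an inf-stationary point of $\Phi_{\lambda}$ on $A$.
\end{enumerate}
\end{theorem}

We assemble the problem from two scalar ones. Put
$$
  \sigma = 1 - \frac{1}{s}, \qquad \bar{u}(t) = t^{-1/s}, \qquad \bar{y}(t) = \frac{t^{\sigma}}{\sigma}, \qquad
  \mathcal{W} = \{ y \in W^{1, q}(0, 1) \mid y(0) = 0 \}.
$$
Fix a $C^{\infty}$ function $\chi \colon \R \to [0, 1]$ that equals $1$ on $[-1, 1]$ and vanishes outside $[-2, 2]$. Let
$\psi(v) = \chi(4v - 4)$, so that $\psi = 1$ on $[3/4, 5/4]$ and $\psi = 0$ outside $[1/2, 3/2]$. The next two lemmas are
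proved in Appendix~B.

\begin{lemma} \label{lem:singular}
There exist $\theta_1 \colon \R \times \R \times [0, 1] \to \R$ and $\zeta_1 \in C^{\infty}(\R)$, bounded below, such
that
\begin{enumerate}
\item $\theta_1 - K|u|^q$ is of class $C^{\infty}$ and vanishes for $u \le 0$, and
$|u|^q - C \le \theta_1 \le K |u|^q + C$;
\item $\partial_u^2 \theta_1(y, u, t) \ge C^{-1} u^{q - 2}$ for $u > 0$;
\item $\theta_1(\bar{y}(t), u, t) - u^q$ is constant on the set where $3 \bar{u}(t) / 4 \le u \le \bar{u}(t)$;
\item $\bar{y}$ minimises $\I_1(y) = \int_0^1 \theta_1(y, \dot{y}, t) \, dt + \zeta_1(y(1))$ on $\mathcal{W}$.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{lem:local}
For any $\delta > 0$ there exist a $C^{\infty}$ function $\phi \colon \R \times (0, 1] \to [-\delta, 0]$ with
$\phi(0, t) \equiv 0$ and smooth nondecreasing functions $y_n \in \mathcal{W}$, $n \ge 1$, such that
\begin{enumerate}
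\item $y = 0$ minimises $\I_2(y) = \int_0^1 ( |\dot{y}|^q + \phi(y, t) ) \, dt$ on $\mathcal{W}$;
\item each $y_n$ is a local minimiser of $\I_2$ on $\mathcal{W}$ with respect to the uniform norm;
\item $\| \dot{y}_n \|_q \to 0$, while $\| \dot{y}_n \|_{\nu} \to +\infty$ for every $\nu \in (q, +\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Consider the system $\dot{x} = u$ with $\zeta(x) = \zeta_1(x_1)$ and
$$
  \theta(x, u, t) = \theta_1(x_1, u_1, t) + |u_2|^q + \phi(x_2, t) \, \psi\big( u_1 / \bar{u}(t) \big).
$$
The last term is set equal to zero for $t = 0$. It vanishes near every point with $t = 0$, because
$\bar{u}(t) \to +\infty$, and hence is smooth. Its second derivative in $u_1$ is $O(\delta \bar{u}^{-2})$ and is
supported where $\bar{u}/2 \le u_1 \le 3\bar{u}/2$. As $\bar{u} \ge 1$, the second statement of
Lemma~\ref{lem:singular} shows that $\theta$ is strictly convex in $u$ for small $\delta$. Assumptions (A1) and (A3)
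hold with $N(u)^q = |u_1|^q + |u_2|^q$. Convexity and the bound $|\theta| \le C(1 + |u|^q)$ give
$|\nabla_u \theta| \le C(1 + |u|^{q - 1})$, which is (A2).

Since $\phi \le 0$, one has $\I(x, \dot{x}) \ge \I_1(x_1) + \I_2(x_2)$, with equality if $x_1 = \bar{y}$. Therefore the
trajectory $(\bar{y}, 0)$ is globally optimal, the trajectories $(\bar{y}, y_n)$ are locally optimal, and their costs
tend to $\I^*$, as $0 \le \I_2(y_n) \le \| \dot{y}_n \|_q^q$. This proves the first statement.

To prove the second one, take $x = (\bar{y}, 0)$ and $u = (\bar{u} - w, 0)$ with $0 \le w \le \bar{u} / 4$. Then
$\varphi(x, u) = \| w \|_p =: \eps$, and
$$
  D_p(\eps) \ge \I^* - \I(x, u) = \int_0^1 \big( \bar{u}^q - (\bar{u} - w)^q \big) \, dt
  \ge \int_0^1 \bar{u}^{q - 1} w \, dt.
$$
If $p > p_*$, let $w$ be a small constant. If $p < p_*$, let $w = \bar{u} / 4$ on $(0, \tau)$ and $w = 0$ elsewhere. Then
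$\eps$ is a constant multiple of $\tau^{1/p - 1/s}$, and the last integral is a constant multiple of $\tau^{1 - q/s}$,
that is, of $\eps^{\gamma}$. If $p = p_*$, then $\bar{u}^{q - 1} = t^{-1/p'}$. Let
$w(t) = \tau^{1/p - 1/s} t^{-1/p} / 4$ on $(\tau, 1)$ and $w = 0$ elsewhere. Then $w \le \bar{u} / 4$ and
$$
  \eps = \tfrac14 \tau^{1/p - 1/s} \big( \log(1 / \tau) \big)^{1/p}, \qquad
  \int_0^1 \bar{u}^{q - 1} w \, dt = \eps \big( \log(1 / \tau) \big)^{1/p'} \ge C^{-1} \omega_p(\eps)
$$
for small $\tau$. In each case $\eps$ takes all sufficiently small positive values.

Finally, let $p < q$. Then $(q - 1) p' > q$, so $\| \dot{y}_n^{\, q - 1} \|_{p'} \to +\infty$. Given $\lambda$ and
$c > \I^*$, choose $n$ such that the cost of $(\bar{y}, y_n)$ is less than $c$ and
$q \| \dot{y}_n^{\, q - 1} \|_{p'} > \lambda$. There is a bounded function $w$ with $\| w \|_p = 1$ and
$q \int_0^1 \dot{y}_n^{\, q - 1} w \, dt > \lambda$. Keep the state $(\bar{y}, y_n)$ and use the control
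$(\bar{u}, \dot{y}_n - \tau w)$. The right derivative of $\Phi_{\lambda}$ in $\tau$ at $\tau = 0$ equals
$\lambda - q \int_0^1 \dot{y}_n^{\, q - 1} w \, dt < 0$, which proves the third statement.
\end{proof}

\begin{remark}
For $1 < p \le q$ this problem satisfies all the assumptions of \cite[Theorem~3]{DF} except \eqref{eq:DFgrowth}. For
$q = 2$ its running cost is of class $C^{\infty}$ and uniformly convex in $u$. By \eqref{eq:gap}, the two rates in
Corollary~\ref{cor:rates} are attained as well, up to the value of $C$.
\end{remark}

\section{Conclusions}

For problems with a coercive cost and unconstrained controls, the growth condition on the derivative of the running cost
with respect to the directly controlled variables can be removed from the theory of exact penalty functions, together
with all regularity in these variables. The price is a restriction on the norm in the penalty term, and we have
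determined it exactly. Global exactness is guaranteed precisely for $p > p_*$, and complete exactness precisely for
$p = q$. For quadratic costs the $L^2$ penalty is therefore always safe in this class, whereas for any $p < 2$ global
exactness fails for some smooth problem with a sufficiently large ratio $K$.

The truncation in our proof relies on the controls being unconstrained, and we have not treated unbounded control sets
other than $\R^m$. It would be interesting to find the critical exponent when the controls are confined to such a set,
and for multidimensional integrals.

\section*{Appendix A. The Proof of Theorem~\ref{thm:main}}

Apart from textbook inequalities, we need only the following form of Riesz's rising sun lemma (see \cite{KLS}).

\begin{lemma}[F.~Riesz] \label{lem:riesz}
Let $g$ be integrable on a bounded interval $J$, and let its mean value over $J$ be at most $M$. Then there is an at most
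countable family of pairwise disjoint open intervals $Q_i \subset J$ such that the mean value of $g$ over each $Q_i$
equals $M$, and $g \le M$ a.e. on $J \setminus \bigcup_i Q_i$.
\end{lemma}

The core of the proof is the next lemma, in which $v$ stands for the size of the control, $r$ for the size of the
residual, and $\Delta$ for the gain in the cost. We write $|E|$ for the measure of a set $E \subset (0, T)$ and $E^c$ for
its complement.

\begin{lemma} \label{lem:core}
Let $L, M_0 \ge 1$, $0 < \eps \le 1$ and $0 < \Delta \le L$. Let $v, r \ge 0$ be functions on $(0, T)$ with
$\| v \|_q \le L$ and $\| r \|_p \le L \eps$, and put $g = v + r$. Suppose that for every $M \ge M_0$ there is a
measurable set $E$ such that
\begin{equation} \label{eq:sun}
  \int_E g = M |E|, \qquad g \le M \text{ a.e. on } E^c,
\end{equation}
and
\begin{equation} \label{eq:comparison}
  \Delta + \int_E v^q \le K M^q |E| + L \Big( M |E| + \eps + \int_{E^c} g^{q - 1} r \Big).
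\end{equation}
Then $\Delta \le C \omega_p(\eps)$, where $C$ depends only on $p$, $q$, $K$, $L$, $M_0$ and $T$.
\end{lemma}

\begin{proof}
Let $\sigma = 1 - 1/s$, so that \eqref{eq:s} reads $K (s - q) = s \sigma^q$. Increasing $M_0$, we may assume that
$k_0 := \sigma M_0 \ge 1$. For $k > 0$ define
$$
  Z(k) = \int_{\{ v > k \}} (v - k), \qquad
  Y(k) = \int_{\{ v > k \}} \big( v^q - k^q - q k^{q - 1} (v - k) \big).
$$
The function $Z$ is continuous, and Taylor's formula gives
$Y(k) = q (q - 1) \int_k^{\infty} \tau^{q - 2} Z(\tau) \, d\tau$. Hence
\begin{equation} \label{eq:Yprime}
  0 \le Y(k) \le L^q, \qquad Y'(k) = - q (q - 1) k^{q - 2} Z(k).
\end{equation}

\textbf{Step 1: a differential inequality.} Let $k \ge k_0$ and $M = k / \sigma$, and let $E$ be the corresponding set.
The function
$$
  H(\tau) = \tau^q - K M^q - q K M^{q - 1} (\tau - M), \qquad \tau \ge 0,
$$
is convex, $H(M) < 0$, and $H(k) = M^q (\sigma^q - K + q K / s) = 0$. So $H \ge 0$ on $[0, k]$ and $H \le 0$ on $[k, M]$.
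Since $v \le M$ a.e. on $E^c$, it follows that
$$
  \int_{\{ v > k \}} H(v) \le \int_E H(v) = \int_E v^q - K M^q |E| + q K M^{q - 1} \int_E r,
$$
where the equality comes from \eqref{eq:sun}. On the other hand, $H(k) = 0$ and $K M^{q - 1} = k^{q - 1}(s - 1)/(s - q)$
imply that
$$
  H(\tau) = \tau^q - k^q - q k^{q - 1} (\tau - k) - \frac{q (q - 1)}{s - q} k^{q - 1} (\tau - k).
$$
Thus $\int_{\{ v > k \}} H(v) = Y(k) + k Y'(k) / (s - q)$, and \eqref{eq:comparison} yields
\begin{equation} \label{eq:ode0}
  \Delta + Y(k) + \frac{k Y'(k)}{s - q}
  \le C \Big( M |E| + \eps + M^{q - 1} \int_E r + \int_{E^c} g^{q - 1} r \Big).
\end{equation}

\textbf{Step 2: the error terms.} By \eqref{eq:sun},
\begin{equation} \label{eq:measure}
  (1 - \sigma) M |E| = \int_E (g - k) \le Z(k) + \int_E r.
\end{equation}
In particular, $M |E| \le C (Z(k) + \eps)$. Let $p > 1$. Then $\int_E r \le L \eps |E|^{1/p'}$, so \eqref{eq:measure} and
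Young's inequality give $|E| \le C ( Z(k) / k + (\eps / k)^p )$. Consequently,
$$
  M^{q - 1} \int_E r \le C \eps k^{q - 1} \big( Z(k) / k \big)^{1/p'} + C \eps^p k^{q - p}.
$$
Put $v_k = \min\{ v, k \}$. On $E^c$ one has $v \le v_k / \sigma$ and $r \le M$, whence
$$
  \int_{E^c} g^{q - 1} r \le C \int_{E^c} \big( v_k^{q - 1} r + r^q \big)
  \le C \eps \| v_k^{q - 1} \|_{p'} + C \eps^p k^{q - p}.
$$
If $p = 1$, both terms are trivially at most $C \eps k^{q - 1}$. Define the continuous functions
$$
  \Lambda(k) = \begin{cases}
    1 + \| v_k^{q - 1} \|_{p'} + k^{q - 1} ( Z(k) / k )^{1/p'}, & \text{if } p > 1, \\
    k^{q - 1}, & \text{if } p = 1,
  \end{cases}
  \qquad P(k) = \eps \Lambda(k) + \eps^p k^{q - p}.
$$
The right-hand side of \eqref{eq:ode0} is at most $C (Z(k) + P(k))$. Expressing $Z$ through $Y' \le 0$ by
\eqref{eq:Yprime}, we find $C_1 > 0$ such that
\begin{equation} \label{eq:ode}
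  \Delta + Y(k) + \frac{k}{s - q} \big( 1 + C_1 k^{1 - q} \big) Y'(k) \le C_1 P(k) \quad \forall k \ge k_0.
\end{equation}

\textbf{Step 3: integrability up to a stopping level.} If $C_1 P(k_0) \ge \Delta / 2$, then $\Delta \le C \eps$ and we
are done. Otherwise let $[k_0, k_1)$, $k_1 \le +\infty$, be the maximal interval on which $C_1 P < \Delta / 2$. On this
interval the positive function $U = Y + \Delta / 2$ satisfies, by \eqref{eq:ode},
$$
  \frac{U'(k)}{U(k)} \le - \frac{s - q}{k (1 + C_1 k^{1 - q})} \le - \frac{s - q}{k} + C_1 (s - q) k^{-q}.
$$
The last term is integrable at infinity and $U(k_0) \le C$, so $U(k) \le C k^{q - s}$. Since $U \ge \Delta / 2$, the
level $k_1$ is finite, and
\begin{equation} \label{eq:stop}
  \Delta = 2 C_1 P(k_1), \qquad \Delta \le C k_1^{q - s}, \qquad Y(k) \le C k^{q - s} \quad \forall k \in (0, k_1].
\end{equation}
(For $k < k_0$ the last bound follows from \eqref{eq:Yprime}.) On the set $\{ v > k \}$ the integrand of $Y(k / 2)$ is at
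least $C^{-1} v^q$, by strict convexity and homogeneity. Hence $\int_{\{ v > k \}} v^q \le C k^{q - s}$, and so
\begin{equation} \label{eq:weak}
  |\{ v > k \}| + Z(k) / k \le C k^{-s} \quad \forall k \in (0, k_1].
\end{equation}

\textbf{Step 4: conclusion.} Put $\mu = s / p - s / p_* = q - 1 - s / p'$. If $p > 1$, then \eqref{eq:weak} gives
$$
  \| v_{k_1}^{q - 1} \|_{p'}^{p'} \le T + C \int_1^{k_1} k^{\mu p' - 1} \, dk, \qquad
  k_1^{q - 1} \big( Z(k_1) / k_1 \big)^{1/p'} \le C k_1^{\mu}.
$$
Therefore $\Lambda(k_1) \le C \Lambda_0(k_1)$, where $\Lambda_0(k)$ equals $1$ if $p > p_*$, $(1 + \log k)^{1/p'}$ if
$p = p_*$, and $k^{\mu}$ if $p < p_*$. This is also true for $p = 1$, when $\mu = q - 1$. By \eqref{eq:stop},
$$
  \Delta \le C \min\big\{ k_1^{q - s}, \ \eps \Lambda_0(k_1) + \eps^p k_1^{q - p} \big\}.
$$
The first expression decreases and the second does not decrease in $k_1 \ge 1$. The number
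$\bar{k} = \eps^{- p / (s - p)} \ge 1$ satisfies
$$
  \bar{k}^{q - s} = \eps^p \bar{k}^{q - p} = \eps \bar{k}^{\mu} = \eps^{\gamma}.
$$
Considering the cases $k_1 \ge \bar{k}$ and $k_1 < \bar{k}$, we obtain
$\Delta \le C (\eps^{\gamma} + \eps \Lambda_0(\bar{k}))$. Since $\gamma \ge 1$ for $p \ge p_*$, the right-hand side is at
most $C \omega_p(\eps)$ in all three cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x, u) \in A$ satisfy $\varphi(x, u) \le \eps \le 1$ and $\Delta := \I^* - \I(x, u) > 0$, and let
$w = (w_1, w_2) = \dot{x} - f(x, u, \cdot)$. Below, constants do not depend on $(x, u)$, $\eps$ or $M$. By (A1), the
quantities $\Delta$, $\| u \|_q$ and $\| \dot{y} \|_1$ are bounded by a constant. In particular, it suffices to consider
$\eps \le \eps_0$ for a small constant $\eps_0$. Fix a constant $R$ such that the ball of radius $R$ contains the values
of $x$ and of every feasible trajectory whose control has $L^1$ norm at most $\| \dot{y} \|_1$.

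\textbf{Step 1: localisation.} By (A3) and compactness, there are $\delta > 0$ and a finite family of norms with the
following property. For every $(\bar{x}, \bar{t})$ with $|\bar{x}| \le R$, inequalities \eqref{eq:ratio} hold with one of
these norms, and a common constant, at all points whose state and time are within $3 \delta$ of $\bar{x}$ and $\bar{t}$
respectively. From $|\dot{x}| \le C (1 + |u|) + |w|$ we get
$$
  |x(t) - x(t')| \le C |t - t'|^{1/q'} + C \eps.
$$
Hence, for small $\eps_0$, we can divide $[0, T]$ into a fixed number of equal intervals $J_j$ of length at most
$\delta$, on each of which the oscillation of $x$ is at most $\delta$. Let $t_j$ be the left endpoint of $J_j$ and $N_j$
the norm associated with $(x(t_j), t_j)$. On $J_j$ define
$$
  v = N_j(u), \qquad r = N_j(w_1) + |w_2|, \qquad g = v + r.
$$
Then $\| v \|_q \le C$, $\| r \|_p \le C \eps$, $|u| \le C v$, $|w| \le C r$, and $N_j(\dot{y}) \le g$ on $J_j$.

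\textbf{Step 2: truncation.} Choose a constant $M_0 \ge 1$ exceeding the mean value of $g$ over each $J_j$, and let
$M \ge M_0$. Apply Lemma~\ref{lem:riesz} to $g$ on every $J_j$, and let $E$ be the union of all the resulting intervals
$Q_i$. Then \eqref{eq:sun} holds. Define $\tilde{u}$ to be the mean value of $\dot{y}$ over $Q_i$ on each $Q_i$, and put
$\tilde{u} = \dot{y} = u + w_1$ on $E^c$. Then $N_j(\tilde{u}) \le M$ a.e. on $J_j$, and
$\| \tilde{u} \|_1 \le \| \dot{y} \|_1$.

Let $\tilde{x} = (\tilde{y}, \tilde{z})$ be the feasible trajectory with the control $\tilde{u}$. Then $\tilde{y} = y$ on
$[0, T] \setminus E$, in particular at $t = T$, and $\tilde{y}$ interpolates $y$ linearly on each $Q_i$. By (A2) on $E^c$
and (A1) on $E$,
$$
  |\dot{\tilde{z}} - \dot{z}| \le C (1 + g) |\tilde{z} - z| + C r \ \text{ on } E^c, \qquad
  |\dot{\tilde{z}} - \dot{z}| \le C (g + M) \ \text{ on } E.
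$$
Gronwall's inequality and \eqref{eq:sun} give
\begin{equation} \label{eq:z}
  \| \tilde{z} - z \|_{\infty} \le C (\eps + M |E|).
\end{equation}
Now $|E| \le \| g \|_1 / M$, so $M |E| = \int_E g \le C M^{-1/q'} + C \eps$. Increasing $M_0$ and decreasing $\eps_0$, we
ensure that $\| \tilde{z} - z \|_{\infty} \le \delta$. For $t \in J_j$ we then have
$|\tilde{y}(t) - y(t_j)| \le \delta$ and $|\tilde{z}(t) - z(t_j)| \le 2 \delta$. Thus \eqref{eq:ratio} holds with the
norm $N_j$ at both $(x(t), t)$ and $(\tilde{x}(t), t)$.

\textbf{Step 3: comparison of the costs.} On $E$, inequalities \eqref{eq:ratio} give
$$
  \theta(\tilde{x}, \tilde{u}, t) - \theta(x, u, t) \le K M^q - v^q + C.
$$
On $E^c$ we use (A2), the bound $(1 + g)^q \le C (1 + v^q + g^{q - 1} r)$, and
$\| \tilde{z} - z \|_{\infty} \le \delta$ to get
\begin{align*}
  \theta(\tilde{x}, \tilde{u}, t) - \theta(x, u, t)
  &\le C (1 + g)^q \| \tilde{z} - z \|_{\infty} + C (1 + g)^{q - 1} r \\
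  &\le C (1 + v^q) \| \tilde{z} - z \|_{\infty} + C r + C g^{q - 1} r.
\end{align*}
Also $\zeta(\tilde{x}(T)) - \zeta(x(T)) \le C \| \tilde{z} - z \|_{\infty}$. Since $(\tilde{x}, \tilde{u})$ is feasible,
$\Delta \le \I(\tilde{x}, \tilde{u}) - \I(x, u)$. Integrating the above estimates and using \eqref{eq:z}, we arrive at
\eqref{eq:comparison} with a constant $L$. Lemma~\ref{lem:core} yields $\Delta \le C \omega_p(\eps)$, as required.
\end{proof}

\section*{Appendix B. Construction of the Integrands}

\begin{proof}[Proof of Lemma~\ref{lem:singular}]
We lower the integrand $K |u|^q$ to about $|u|^q$ in a thin strip around the graph of $\bar{y}$, but only at velocities
that tend to infinity as $t \to 0$. Optimality is then checked with a verification function.

\textbf{Step 1: the integrand.} Let $\psi_0 \colon \R \to [0, 1]$ be a $C^{\infty}$ function equal to $0$ on
$(-\infty, -1]$ and to $1$ on $[0, +\infty)$. Put $b(v) = (K - 1) v^q \psi_0(\beta \log (2v))$ for $v > 0$, and $b(v) = 0$
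for $v \le 0$. The function $b$ is smooth and vanishes for $v \le v_0$ with some $v_0 \in (0, 1/2)$. Moreover,
$0 \le b(v) \le (K - 1) |v|^q$, with equality on the right for $v \ge 1/2$. Fix $\beta > 0$ so small that
\begin{equation} \label{eq:bconvex}
  (K v^q - b(v))'' \ge \tfrac12 q (q - 1) v^{q - 2} \quad \forall v > 0.
\end{equation}
Let $\kappa = q (s - q) / (s - 1) < q$ and $L = 3 s / (s - q)$, and let $\delta > 0$ be small. For $t > 0$ introduce the
variables
$$
  \tau = \frac{y}{\bar{y}(t)}, \qquad v = \frac{u}{\bar{u}(t)}, \qquad
  \eta = \frac{(q - \kappa) \, \bar{u}(t)^q (1 - \tau)}{\delta},
$$
and define
$$
  \theta_1(y, u, t) = K |u|^q - \chi(\eta) \, \bar{u}^q \, b(v) + \delta \chi(\eta) \psi(v) (\eta - L).
$$
The last two terms vanish when $u \le v_0 \bar{u}(t)$, so they extend smoothly by zero to $t = 0$. The last term is
bounded, and the first statement of the lemma follows. By \eqref{eq:bconvex}, for $u > 0$ the second derivative in $u$ of
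the sum of the first two terms is at least $q (q - 1) u^{q - 2} / 2$. That of the last term is $O(\delta \bar{u}^{-2})$
and is supported where $1/2 \le v \le 3/2$. Since $\bar{u} \ge 1$, the second statement holds for small $\delta$. If
$y = \bar{y}(t)$ and $3/4 \le v \le 1$, then $\theta_1 = u^q - L \delta$, which is the third statement.

\textbf{Step 2: two subsolutions.} Put $a(t) = \int_0^t \bar{u}^q = s t \bar{u}(t)^q / (s - q) \ge t$. In view of
\eqref{eq:s} and the equality $\bar{y} = t \bar{u} / \sigma$, we may define
\begin{align*}
  V_0(y, t) &= K |y|^q t^{1 - q} = a |\tau|^q, \\
  V_1(y, t) &= a + q \bar{u}^{q - 1} (y - \bar{y}) - L \delta t = a \big( 1 - \kappa (1 - \tau) \big) - L \delta t.
\end{align*}
Write $\mathcal{D} V = \partial_t V + u \, \partial_y V$. Young's inequality gives $\mathcal{D} V_0 \le K |u|^q$, and hence
\begin{equation} \label{eq:V0}
  \mathcal{D} V_0 \le \theta_1 \quad \text{if } \eta \ge 2.
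\end{equation}
As $q - \kappa = q (q - 1) / (s - 1)$, one has $(y - \bar{y}) \frac{d}{dt} (q \bar{u}^{q - 1}) = \delta \eta$. Therefore
$\mathcal{D} V_1 = \bar{u}^q (1 + q (v - 1)) + \delta (\eta - L)$. Abbreviating $\chi = \chi(\eta)$ and $\psi = \psi(v)$,
we get
$$
  \theta_1 - \mathcal{D} V_1 \ge \bar{u}^q \big[ (1 - \chi) b(v) + |v|^q - 1 - q (v - 1) \big]
  - \delta (1 - \chi \psi) (\eta - L).
$$
There is $c_1 > 0$, independent of $\delta$, such that $b(v) \ge c_1 \psi(v)$ and
$|v|^q - 1 - q (v - 1) \ge c_1 (1 - \psi(v))$ for all $v$. So the expression in square brackets is at least
$c_1 (1 - \chi \psi)$. Choose $\tau_0 \in (0, 1)$, independent of $\delta$, such that
$$
  (q - \kappa)(1 - \tau_0) \le c_1, \qquad c_2 := 1 - \kappa (1 - \tau_0) - \tau_0^q > 0.
$$
This is possible because $\kappa < q$. For $\tau \ge \tau_0$ one has $\delta \eta \le c_1 \bar{u}^q$, and so
\begin{equation} \label{eq:V1}
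  \mathcal{D} V_1 \le \theta_1 \quad \text{if } \tau \ge \tau_0.
\end{equation}

\textbf{Step 3: verification.} Let $\delta < c_2 / L$. On the curve $\tau = \tau_0$ we have
$V_1 - V_0 = c_2 a - L \delta t > 0$. Hence the function
$$
  V = \min\{ V_0, V_1 \} \ \text{ for } \tau \ge \tau_0, \qquad V = V_0 \ \text{ for } \tau < \tau_0
$$
is locally Lipschitz continuous on $\R \times (0, 1]$. The inequality $|\tau|^q \ge 1 - q (1 - \tau)$ gives
$$
  V_1 - V_0 \le a (q - \kappa)(1 - \tau) - L \delta t = L \delta t \, (\eta / 3 - 1).
$$
Thus $V_1 \ge V_0$ implies $\eta \ge 3$. In particular, $\eta \ge 3$ for $\tau = \tau_0$, and therefore for
$\tau \le \tau_0$. Consequently, at every point either $V = V_0$ and $\eta \ge 3$, or $V = V_1$ and $\tau \ge \tau_0$.

Let $y \in \mathcal{W}$. The derivatives of two locally absolutely continuous functions agree a.e. on the set where the
functions agree. So \eqref{eq:V0} and \eqref{eq:V1} show that
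$\frac{d}{dt} V(y(t), t) \le \theta_1(y(t), \dot{y}(t), t)$ a.e. By H\"{o}lder's inequality,
$V(y(t), t) \le V_0(y(t), t) \le K \int_0^t |\dot{y}|^q \to 0$ as $t \to 0$. It follows that
$$
  \int_0^1 \theta_1(y, \dot{y}, t) \, dt \ge V(y(1), 1).
$$
For $y = \bar{y}$ both sides equal $a(1) - L \delta$. Finally, $V(\cdot, 1)$ is bounded below, and near $\bar{y}(1)$ it
coincides with $V_1(\cdot, 1)$, an affine function with slope $q$. Put
$\zeta_1(y) = - q (y - \bar{y}(1)) + C_2 (y - \bar{y}(1))^2$. For large $C_2$ the function $\zeta_1 + V(\cdot, 1)$
attains its minimum at $\bar{y}(1)$, which proves the last statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $t_n = 4^{-n}$. For $n \ge 1$ choose a function $v_n \ge 0$ on $[0, 1]$ such that $v_n$ and
$P_n = q v_n^{q - 1}$ are of class $C^{\infty}$, $v_n = t_n$ on $[0, 5 t_n / 4]$, $v_n = 0$ on $[7 t_n / 4, 1]$, and
$$
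  \| v_n \|_1 \le 2 t_n^2, \qquad \| v_n \|_q \le 2 t_n, \qquad \| v_n \|_{q + 1/n} \ge n.
$$
Such a function is obtained by adding a high and narrow peak to a profile decreasing from $t_n$ to $0$. Let
$y_n(t) = \int_0^t v_n$. The third statement of the lemma is then clear. Put also $y_0 = v_0 = P_0 = 0$.

For $n \ge 1$ one has $t_n \min\{ t, t_n \} \le y_n(t) \le 2 t_n \min\{ t, t_n \}$, so $y_{n + 1} \le y_n / 2$. Hence
$|y_n - y_j| \ge t_j^2 / 2$ on $[t_j, 2 t_j]$ whenever $j \ge 1$, $n \ge 0$ and $n \ne j$. Thus the compact set
$$
  G_j = \{ (y, t) \mid t_j \le t \le 2 t_j, \ |y - y_j(t)| \le t_j^2 / 4 \}
$$
does not meet the graph of $y_n$ for $n \ne j$. For $n \ge 0$ the functional
$$
  B_n(y) = \int_0^1 \big( |\dot{y}|^q - v_n^q - P_n (\dot{y} - v_n) \big) \, dt
$$
is nonnegative, coercive and weakly lower semicontinuous on $\mathcal{W}$, and vanishes only at $y_n$. The set of
$y \in \mathcal{W}$ whose graph meets $G_j$ is weakly sequentially closed. So for $n \ne j$ the minimum $m_{n, j}$ of
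$B_n$ over this set is positive.

For $j \ge 1$ and $0 < \rho_j \le t_j^2 / 8$ define
$$
  \phi_j(y, t) = \chi\Big( \frac{y - y_j(t)}{\rho_j} \Big)
  \Big[ \dot{P}_j(t) (y - y_j(t)) - 2 \rho_j \| \dot{P}_j \|_{\infty} \, \chi\Big( \frac{4 t - 6 t_j}{t_j} \Big) \Big].
$$
The last cut-off equals $1$ on the support of $\dot{P}_j$. Therefore $\phi_j \le 0$, $\phi_j$ is supported in $G_j$, and
$\| \phi_j \|_{\infty} \le 4 \rho_j \| \dot{P}_j \|_{\infty}$. Choose $\rho_j$ so small that
$$
  \| \phi_j \|_{\infty} \le 2^{-j} \delta, \qquad
  \| \phi_j \|_{\infty} \le 2^{-j} m_{n, i} \quad \text{whenever } 0 \le n < i \le j.
$$
The sum $\phi = \sum_j \phi_j$ is locally finite for $t > 0$, takes values in $[-\delta, 0]$, and vanishes for $y = 0$.

Fix $n \ge 0$ and $y \in \mathcal{W}$. If $n \ge 1$, suppose that $\| y - y_n \|_{\infty}$ is at most $\rho_n$ and so
small that the graph of $y$ misses $G_1, \ldots, G_{n - 1}$. Then, integrating by parts and using $P_n(1) = 0$, we get
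$$
  \int_0^1 \big( \phi_n(y, t) - \phi_n(y_n, t) \big) \, dt = \int_0^1 \dot{P}_n (y - y_n) \, dt
  = - \int_0^1 P_n (\dot{y} - v_n) \, dt.
$$
Hence, both for $n \ge 1$ and for $n = 0$,
$$
  \I_2(y) - \I_2(y_n) = B_n(y) + \sum_{j > n} \int_0^1 \phi_j(y(t), t) \, dt.
$$
If the graph of $y$ meets no $G_j$ with $j > n$, the sum is zero. Otherwise let $i > n$ be the least index for which it
meets $G_i$. Then the sum is at least $- \sum_{j \ge i} 2^{-j} m_{n, i} \ge - m_{n, i} \ge - B_n(y)$. In both cases
$\I_2(y) \ge \I_2(y_n)$, which proves the first two statements.
\end{proof}

\end{document}
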